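# Hardness of approaching approximate stationary points of well-conditioned mathematical programs with complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smoothing and QP-free methods for mathematical programs with complementarity constraints are usually proved to converge under a P-type assumption and lower-level strict complementarity. We ask whether any method can come near a stationary point in polynomial time under such assumptions. Our problems have a linear objective, a unit box as upper-level feasible set, and a strongly convex quadratic lower level with condition number at most 3. We prove that it is PLS-hard to find a point whose upper-level part is within sup-norm distance less than 1 of a feasible $\varepsilon$-M-stationary point, for an inverse polynomial $\varepsilon$. Distance 1 is attained by the center of the box. For C-stationarity and Clarke stationarity, the same task is at least as hard as the sink-of-verifiable-line problem, which is intractable under cryptographic assumptions. The latter result holds even if there is only one $\varepsilon$-stationary point and it is a sharp global minimizer satisfying strict complementarity.

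**Keywords:** Complementarity constraints; Strict complementarity; Near-approximate stationarity; Computational complexity

## 1 Introduction

We consider the following mathematical program with complementarity constraints (MPCC):

$$
\begin{aligned}
\min\quad & f(x,y)\\
\text{s.t.}\quad & x\in B:=[-1,1]^n,\\
& 0\le F(x,y):=My+Nx+q\ \perp\ y\ge 0,
\end{aligned}\tag{1}
$$

where $f:\mathbb R^{n+m}\to\mathbb R$ is linear and $M$ is symmetric positive definite. Equivalently, (1) is a bilevel program whose lower level is a strongly convex quadratic program. The general theory of MPCCs can be found in [1, 2].

Li and Zhang [3] treat MPCCs by smoothing the Fischer–Burmeister function and solving two linear systems per iteration. Following [4, 5], they use a P-type assumption on $\nabla_yF$, a rank condition and lower-level strict complementarity (LLSC) to obtain stationary accumulation points. Other methods reach B-stationary points without LLSC [6]. These results are asymptotic. They do not say how much work is needed to come near a stationary point.

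For a smooth function on a box, projected gradient steps find an $\varepsilon$-stationary point in a number of iterations polynomial in $1/\varepsilon$. For weakly convex functions, a point *near* an $\varepsilon$-stationary point can be found at polynomial cost [7]. The bounds known for MPCCs and bilevel programs concern other targets. Those in [8, 9] allow a violation of the constraints, and those in [10, 11] allow gradients at different points to be averaged. Kanzow and Schwartz [12] showed that inexactness can weaken the limit points of relaxation methods.

The closest negative result is due to Kornowski and Shamir [13]. They proved that exponentially many oracle calls are needed to come near an $\varepsilon$-stationary point of a Lipschitz function. Their functions hide a vector that can be read from the formula, so the bound does not apply when the data are known, as in (1). For explicit data, testing stationarity of a given point is hard [14], and so are the approximation of local minimizers of quadratic programs [15] and of critical points of polynomials on $\mathbb R^n$ [16]. The hardness results for smooth problems in [17–19] need an exponentially small tolerance after normalization.

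We show that, under the complexity assumptions stated below, no method for (1) comes near an $\varepsilon$-stationary point in time polynomial in the input size and $1/\varepsilon$. The results have the following features.

(a) The data are normalized: $\|M-I\|\le\frac12$ and $\|N\|,\|q\|,\|\nabla f\|\le1$. The tolerance $\varepsilon$ is inverse polynomial.

(b) Finding $\tilde x$ with $\|\tilde x-x\|_\infty<1$ for some feasible $\varepsilon$-M-stationary point $(x,y)$ is PLS-hard. The constant 1 is optimal, since $\tilde x=0$ attains it.

(c) For $\varepsilon$-C-stationary points, and for $\varepsilon$-Clarke stationary points of the reduced objective, the task is at least as hard as sink-of-verifiable-line. In the hard instances there is exactly one such point. It is the global minimizer and satisfies LLSC with margin $\varepsilon$.

(d) The results on M- and C-stationarity remain true when MPCC-LICQ holds at every feasible point.

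The basic element of the construction, a cone with a narrow descending channel, is inspired by [13]. Storing checkpoints at dyadic distances goes back to Bennett [20] and was used for search problems in [21, 22]. Here the checkpoints are stored at geometrically separated scales. This allows an exponentially long computation to fit into a unit box with inverse polynomial slope throughout.

## 2 Preliminaries and reformulation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $a_+=\max\{a,0\}$, and $\mathcal N_B(x)$ for the normal cone of $B$ at $x$.

**Assumption 1** The data of (1) are rational, $M$ is symmetric, $\|M-I\|\le\frac12$, and $\|N\|,\|q\|,\|\nabla f\|\le1$.

Under Assumption 1, the lower level has a unique solution $y(x)$, and the reduced objective $\hat f(x)=f(x,y(x))$ is piecewise affine and 3-Lipschitz. Assumptions 1 and 2 of [3] also hold.

**Definition 1** A feasible point satisfies *LLSC with margin* $\varepsilon$ if $y_i+F_i(x,y)\ge\varepsilon$ for all $i$. It satisfies *MPCC-LICQ* if the gradients of the active bounds on $x$, of the vanishing $y_i$ and of the vanishing $F_i$ are linearly independent.

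**Definition 2** A feasible point $(x,y)$ is *$\varepsilon$-C-stationary* if there are $\lambda\in\mathcal N_B(x)$ and $\omega,\mu\in\mathbb R^m$ such that

$$
\begin{gathered}
\big\|\big(\nabla_xf+\lambda-N^{\mathrm T}\omega,\ \nabla_yf-M\omega-\mu\big)\big\|\le\varepsilon,\\
\omega_iF_i(x,y)=0,\qquad \mu_iy_i=0,\qquad \omega_i\mu_i\ge0\qquad\text{for all } i.
\end{gathered}\tag{2}
$$

It is *$\varepsilon$-M-stationary* if the multipliers can be chosen so that, in addition, $\omega_i$ and $\mu_i$ are never both negative. A point $x\in B$ is *$\varepsilon$-Clarke stationary* if $\operatorname{dist}(0,\partial\hat f(x)+\mathcal N_B(x))\le\varepsilon$, where $\partial$ is Clarke's subdifferential.

The KKT stationary points of [3] are $0$-M-stationary. Our reductions start from the following discrete problem.

**Definition 3** An instance of *layered search* consists of an integer $T=2^\nu$ with $\nu\ge1$, a bit string $\zeta_0$, and Boolean circuits $V$ and $S$ such that

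$$
V(0,\zeta_0)=1,\qquad V(i,\zeta)=1\ \Rightarrow\ V(i+1,S(i,\zeta))=1\quad(0\le i<T).
$$

A solution is a string $\zeta$ with $V(T,\zeta)=1$. The instance is *unique* if, for each $i\in\{0,\dots,T\}$, exactly one $\zeta$ satisfies $V(i,\zeta)=1$.

The class PLS of polynomial local search problems is defined in [23]. In the *sink-of-verifiable-line* problem (SVL) [21, 22], one is given a string $\zeta_0$, a circuit $S_0$, an integer $T_0$ in binary, and a circuit that is promised to decide whether $\zeta=S_0^i(\zeta_0)$ for $i\le T_0$. The task is to find $S_0^{T_0}(\zeta_0)$.

**Proposition 1** *Every problem in PLS reduces to layered search, and SVL reduces to unique layered search.*

*Proof* Consider a local maximization problem with integer values in $[0,T)$ and initial solution $\zeta_0$. Let $V(i,\zeta)=1$ if $\zeta$ is feasible and either has value at least $i$ or is locally optimal. Let $S(i,\zeta)$ be a better neighbor of $\zeta$ if there is one, and $\zeta$ otherwise. Then $V(T,\zeta)=1$ only for local optima.

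For SVL, take $T\ge T_0$. Let $V(i,\zeta)$ test whether $\zeta=S_0^{\min\{i,T_0\}}(\zeta_0)$. Let $S(i,\zeta)$ be $S_0(\zeta)$ for $i<T_0$, and $\zeta$ otherwise. □

Fix an instance of layered search, and encode true and false by $+1$ and $-1$. A *record of level $i$* is the vector $w\in\{\pm1\}^d$ of the values of all wires of $V$ on an accepted input $(i,\zeta)$. By duplicating wires, we may assume $d\ge10$. A record of level $T$ contains a solution. A unique instance has exactly one record of each level $0,\dots,T$.

Introduce *counter bits* $c_0,\dots,c_{\nu-1}\in\{0,1\}$ and put

$$
c=\sum_{k<\nu}c_k2^k,\qquad \ell_j=2^j+\sum_{j<k<\nu}c_k2^k\quad(0\le j\le\nu).
$$

In particular, $\ell_\nu=T$. The following objects can be built in polynomial time.

- For each $j$, a set $\mathcal C_j$ of clauses, each with at most three literals in the variables $w$ and $(c_k)_{j<k<\nu}$, which is satisfied exactly when $w$ is a record of level $\ell_j$. It consists of the usual clauses for the gates and the output of $V$, clauses that prescribe the bits of the level, and all tautologies $w_i\vee\neg w_i$.
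- A NAND circuit *Next* with inputs $c_k$ and $w^k\in\{\pm1\}^d$, $k<\nu$. It takes $\zeta=\zeta_0$ if $c=0$, and otherwise reads $\zeta$ from $w^k$ for the least $k$ with $c_k=1$. It returns the wire values of $V$ on $(c+1,S(c,\zeta))$.

Let $s$ be an integer, polynomial in the size of the instance, that bounds $\nu$, $d$, each $|\mathcal C_j|$ and the size of Next. We take $s$ larger than a sufficiently large absolute constant. The symbol $\operatorname{poly}(s)$ denotes a quantity bounded by a polynomial in $s$ that does not depend on the instance.

## 3 Description of the construction

We first build a piecewise affine function $\Phi$ and then represent it by a problem of the form (1). Put

$$
\gamma=2^{-s},\qquad H_j=\gamma^{-(s+4+2j)}\quad(-1\le j\le\nu).
$$

The variable is $z=(z^0,\dots,z^\nu)\in H_\nu B$, where $z^j\in\mathbb R^d$ and $n=(\nu+1)d$. We call $z^j$ *register $j$*.

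Every positive part in (3)–(7) below is called a *gate*. In these formulas, $\|z^j\|_1$ abbreviates $\sum_i\big((z^j_i)_++(-z^j_i)_+\big)$. Thus every expression is affine in $z$ and in the outputs of gates.

**Construction A**

*Step 1.* (Read the counter) For $k<\nu$ and $i\le d$, define the signals

$$
\beta_k=\gamma\big(\|z^k\|_1-dH_k/2\big),\qquad \xi^k_i=z^k_i+(-\beta_k)_+.\tag{3}
$$

*Step 2.* (Compute a shift) Feed $\beta_k$ and $\xi^k$ into Next in place of $c_k$ and $w^k$. Replace each NAND operation on signals $v',v''$ by

$$
v=\gamma\big((v'-v'')_+-v'\big)=-\gamma\min\{v',v''\}.\tag{4}
$$

From the output signals $v_1,\dots,v_d$, form

$$
\sigma_i=\gamma(v_i+2/\gamma)_+-\gamma(v_i-2/\gamma)_+-2.\tag{5}
$$

*Step 3.* (Form the channels) For $C\in\mathcal C_j$, let $\chi_C$ be the sum of one term for each literal of $C$. The terms for $w_i,\neg w_i,c_k,\neg c_k$ are $(z_i^j)_+,(-z_i^j)_+,(\beta_k)_+,(-\beta_k)_+$, respectively. Define

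$$
\begin{aligned}
W_j&=\|z^j\|_1-d-\sum_{C\in\mathcal C_j}\big(\|z^j\|_1-2d\chi_C\big)_+,\\
\varphi_j&=\sum_{i=1}^d\big[2(z^j_i-\sigma_i)_+-(z^j_i-\sigma_i)\big]-2(W_j)_+ .
\end{aligned}\tag{6}
$$

The sum in $\varphi_j$ equals $\|z^j-\sigma\|_1$. We call $(W_j)_+$ a *channel gate*.

*Step 4.* (Add a penalty and a switch) Define

$$
\pi=\sum_{j<\nu}\sum_{i=1}^d\big[(z_i^j-H_j)_++(-z_i^j-H_j)_+\big],\qquad t=\big(\|z^\nu\|_1-dH_\nu/2\big)_+.\tag{7}
$$

The *top gates* are $t$, the gates occurring in $W_\nu$, the gate $(W_\nu)_+$ and the gates $(z^\nu_i-\sigma_i)_+$. Subtract $t$ from the argument of every other gate. From now on, all expressions refer to the gates modified in this way. The original formulas hold wherever $t=0$. The formula for $\varphi_\nu$ and the bound $\|\sigma\|_\infty\le2$ hold everywhere.

*Step 5.* (Form the objective) With $\Lambda$ chosen after Lemma 1, put

$$
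\Phi=\Lambda^2\varphi_\nu+\sum_{j<\nu}\varphi_j+\Lambda\pi.\tag{8}
$$

*Remark 1* The registers act as a binary counter. The term $\|z^j-\sigma\|_1$ holds register $j$ near the origin. When $\sigma$ points to a record of level $\ell_j$, the tip of this cone lies inside a channel, and the register slides out to scale $H_j$. Because the cone has a kink, an exponentially small shift produces a slope of order one. The growth of register $j$ then closes the channels of the smaller registers, which can be used again.

Let $u$ be the vector of gate outputs divided by $H_\nu$, and let $x=z/H_\nu$. Then

$$
u=a_+,\qquad a=Lu+Ax+b,\qquad \Phi/H_\nu=\text{const}+h_0^{\mathrm T}x+h^{\mathrm T}u,\tag{9}
$$

with $L$ strictly lower triangular. There are $O(s^2)$ gates, and the entries of $L$, $A$ and $b$ are $O(s)$. In the original scale, the argument of each gate other than $t$ has a constant term of modulus at most $3H_{\nu-1}$, and the moduli of its coefficients on $z$ sum to at most 2.

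A *selection* at $z$ is a diagonal matrix $\Theta$ with entries $\theta_i\in[0,1]$ such that $\theta_i=1$ if $a_i>0$ and $\theta_i=0$ if $a_i<0$. The *formal gradient* of an expression is obtained from the chain rule by using $\theta_i$ as the derivative of gate $i$. For $\Phi$, it is

$$
G_\Theta=h_0+A^{\mathrm T}\Theta(I-L^{\mathrm T}\Theta)^{-1}h.\tag{10}
$$

We assign a grade to each gate as follows.

| Grade | Gates |
|---|---|
| 1 | $(\pm z_i^\nu)_+$ |
| 2 | $t$ |
| 3 | $(\pm z_i^j)_+$ for $j<\nu$, and the gates of $\pi$ |
| 4 | $(\pm\beta_k)_+$ |
| 5 | the gates in (4), and the clause gates in (6) |
| 6 | the gates in (5), and the channel gates |
| 7 | $(z^j_i-\sigma_i)_+$ |

**Lemma 1** *For every diagonal $\Theta$ with entries in $[0,1]$, we have $\|(I-\Theta L)^{-1}\|\le\operatorname{poly}(s)$. The formal partial derivatives of all $\beta_k$ and $\sigma_i$ have modulus at most $\gamma\operatorname{poly}(s)$.*

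*Proof* Each gate depends only on gates of lower grade, except for the dependencies among the gates in (4). By induction, the moduli of the coefficients of any signal produced by (4) sum to at most $3\gamma$. Hence $L=L_1+L_2$, where $L_1$ raises the grade and $L_2$ preserves it and has entries of modulus at most $6\gamma$.

Since $(\Theta L_1)^7=0$, the inverse of $I-\Theta L_1$ has norm $\operatorname{poly}(s)$. For large $s$, the perturbation $\Theta L_2$ at most doubles this bound. Therefore all gates have polynomially bounded formal gradients. The second assertion follows from the factors $\gamma$ in (3) and (5). □

Choose an integer $\Gamma=\operatorname{poly}(s)\ge1$ that bounds the moduli of all formal partial derivatives of $\sum_{j<\nu}\varphi_j$ and of $\pi$. Set $\Lambda=8\Gamma$.

It remains to represent (9) by a quadratic program. Representations of piecewise affine maps by parametric programs are known [24], but we need one with a symmetric Hessian close to $I$. Let the integer $P=\operatorname{poly}(s)\ge2$ bound the Frobenius norms of $L,A,b,(h_0,h)$ and all the norms $\|(I-\Theta L)^{-1}\|$. Put

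$$
\eta=\frac1{200P^6},\qquad \alpha=\frac{\eta^7}{P},\qquad \varepsilon=\alpha\eta,\qquad D=\operatorname{diag}\big(\eta^{\operatorname{grade}(i)}\big).\tag{11}
$$

By the splitting $L=L_1+L_2$, for large $s$ the matrices $\hat L=DLD^{-1}$ and $K=D^{-2}L^{\mathrm T}D^2$ have norm at most $2\eta P$.

Now regard $u$ as a variable, introduce a second vector $\bar u$, and put $y=(y^1,y^2)=(Du,D\bar u)$. With $a=Lu+Ax+b$ and $\rho=u-\bar u-a$, define

$$
Q(x,y)=\tfrac12\|D\rho\|^2+(y^1)^{\mathrm T}y^2,\qquad F=\nabla_yQ,\qquad f=\alpha\big(h_0^{\mathrm T}x+h^{\mathrm T}u\big).\tag{12}
$$

**Proposition 2** *The problem (1) with data (12) is computable in polynomial time and satisfies Assumption 1. Its lower-level solution is given by (9) and $\bar u=(-a)_+$. In particular, $\hat f(x)=\alpha\Phi(H_\nu x)/H_\nu+\text{const}$.*

*Proof* All numbers in the construction have $\operatorname{poly}(s)$ bits. Differentiation gives

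$$
M=\begin{pmatrix}(I-\hat L)^{\mathrm T}(I-\hat L)&\hat L^{\mathrm T}\\ \hat L&I\end{pmatrix},\qquad
Nx+q=\begin{pmatrix}-(I-\hat L)^{\mathrm T}\\ I\end{pmatrix}D(Ax+b).
$$

Hence $\|M-I\|\le3\|\hat L\|+\|\hat L\|^2\le\frac12$ and $\|N\|,\|q\|\le3\eta P<1$. Also $\|\nabla f\|\le\alpha\eta^{-7}P=1$.

The function $Q(x,\cdot)$ is strongly convex, and it is nonnegative for $y\ge0$. It vanishes when $u=a_+$ and $\bar u=(-a)_+$. This point is therefore its unique minimizer over $y\ge0$. □

We shall also use the formulas

$$
F^1=D(u-a-K\rho),\qquad F^2=D(\bar u+a).\tag{13}
$$

At feasible points they reduce to $F^1=D\bar u$ and $F^2=Du$.

## 4 Global analysis of the stationary points

We define the state of the registers from the largest downward. Register $j$ is *empty* if $\|z^j\|_1\le18d$. Suppose that each register $k$ with $j<k<\nu$ is empty or full, and put $c_k=0$ or $c_k=1$ accordingly. Then register $j$ is *full* if $z^j=H_jw$ for a record $w$ of level $\ell_j$. A register is *settled* if it is empty or full.

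A point $z$ is *terminal* if register $\nu$ is full and all other coordinates equal $H_\nu$. We use the same word for $x=z/H_\nu$ and for $(x,y(x))$.

If register $\nu$ is empty, the argument of $t$ is negative, so $t$ and its formal gradient vanish. In that case, a settled register $k<\nu$ satisfies

$$
\beta_k\ge2H_{k-1}\ \text{ if it is full},\qquad \beta_k\le-2H_{k-1}\ \text{ if it is empty}.\tag{14}
$$

**Lemma 2** *Suppose that either $j=\nu$, or $j<\nu$, register $\nu$ is empty and the registers $j+1,\dots,\nu-1$ are settled. Assume $\|z^j\|_\infty\le H_j$, and regard $W_j$ as a function of $z^j$. For a selection at $z$, let $\theta$ be the entry for $(W_j)_+$, and let $g$ be the formal gradient of $\varphi_j$ with respect to $z^j$, with $\sigma$ held constant. Then the following hold.*

(1) *For every record $w$ of level $\ell_j$ and $0<r\le H_j$, we have $W_j(rw)=d(r-1)$.*

(2) *If $W_j(z^j)\ge0$, then $w:=\operatorname{sign}z^j$ is a record of level $\ell_j$.*

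(3) *With this $w$ in (16) and (17),*

$$
g^{\mathrm T}e=-\|e\|_1\quad\text{for }e=\sigma-z^j,\ \text{ if }\theta=0;\tag{15}
$$

$$
g^{\mathrm T}e\le-\|e\|_1\quad\text{for }e=H_jw-z^j,\ \text{ if }\theta=1;\tag{16}
$$

$$
g^{\mathrm T}e\le2\|2w-\sigma\|_1-\|e\|_1\quad\text{for }e=2w-z^j,\ \text{ if }W_j(z^j)=0.\tag{17}
$$

*Proof* (1) Each clause has a true literal. At $rw$, this literal contributes $r$ to $\chi_C$ if it is a literal of $w$, and at least $2H_j$ by (14) if it is a counter literal. So all clause gates have negative arguments.

(2) If $W_j\ge0$, each clause gate is at most $\|z^j\|_1-d$, which gives $\chi_C\ge\frac12$. The tautologies show that no coordinate of $z^j$ vanishes. Every clause then has a true literal.

(3) We have $g=g_0-2\theta g_1$, where $g_0$ is a subgradient of $\|\cdot-\sigma\|_1$ at $z^j$ and $g_1$ is the formal gradient of $W_j$. This gives (15).

In the other two cases $W_j\ge0$. On the open orthant containing $w$, the functions $\|\cdot\|_1$ and $\chi_C$ are affine. So $W_j$ is concave there, and $g_1$ is a supergradient. For $e=H_jw-z^j$, we obtain

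$$
g_1^{\mathrm T}e\ge W_j(H_jw)-W_j(z^j)\ge dH_j-\|z^j\|_1=\|e\|_1.
$$

Together with $g_0^{\mathrm T}e\le\|e\|_1$, this proves (16). If $W_j(z^j)=0$ and $e=2w-z^j$, then $g_1^{\mathrm T}e\ge W_j(2w)=d>0$. Hence

$$
g^{\mathrm T}e\le g_0^{\mathrm T}e\le\|2w-\sigma\|_1-\|z^j-\sigma\|_1\le2\|2w-\sigma\|_1-\|e\|_1.\qquad\square
$$

We say that $e$ is a *descent step* for $\Theta$ at $z$ if

$$
e\ne0,\qquad z+e\in H_\nu B,\qquad G_\Theta^{\mathrm T}e\le-\tfrac14\|e\|_1.\tag{18}
$$

**Lemma 3** *Let $z\in H_\nu B$ be a point that is not terminal.*

(1) *Every selection whose entries on the channel gates belong to $\{0,1\}$ has a descent step.*

(2) *If the instance is unique, there is one descent step common to all selections.*

*Proof* We first relate Lemma 2 to $\Phi$. Under its hypotheses, let $e\ne0$ be supported on register $j$ and satisfy

$$
\|z^j+e\|_\infty\le H_j,\qquad g^{\mathrm T}e\le-\tfrac12\|e\|_1.\tag{19}
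$$

If $j=\nu$, then

$$
G_\Theta^{\mathrm T}e\le\big(-\tfrac12\Lambda^2+\Gamma+\Lambda\Gamma+\gamma\operatorname{poly}(s)\big)\|e\|_1,\qquad \Gamma+\Lambda\Gamma\le\tfrac14\Lambda^2.
$$

If $j<\nu$, the formal derivative of $\pi$ along $e$ is nonpositive. Apart from $g$ and $\pi$, register $j$ affects $\Phi$ only through $\beta_j$ and $\sigma$. Lemma 1 then gives $G_\Theta^{\mathrm T}e\le(-\frac12+\gamma\operatorname{poly}(s))\|e\|_1$. In both cases, (19) implies (18).

Next, suppose that the hypotheses of Lemma 2 hold and register $j$ is not settled. If $W_j<0$, use (15). If $W_j>0$, use (16). If $W_j=0$, use (17), noting that $\|e\|_1>16d$ and $2\|2w-\sigma\|_1\le8d$. In each case, $e$ is nonzero, independent of the selection, and satisfies (19). We refer to this as the *settling argument*.

*Case I. Register $\nu$ is not settled.* The settling argument applies with $j=\nu$.

*Case II. Register $\nu$ is full.* Then $t=dH_\nu/2\ge5H_\nu$. A gate that is not a top gate depends only on $z$, on $t$ and on earlier gates that are not top gates. By induction, its argument is at most

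$$
2H_\nu+3H_{\nu-1}-t\le-2H_\nu.\tag{20}
$$

All these gates therefore vanish and have $\theta_i=0$. By (6), the entries of $G_\Theta$ in the registers $j<\nu$ equal $-1$. Since $z$ is not terminal, one of these coordinates can be increased.

*Case III. Register $\nu$ is empty, and some register is not settled.* If $|z_i^j|>H_j$ for some $j<\nu$, move this coordinate back to $[-H_j,H_j]$. Then $G_\Theta^{\mathrm T}e\le(-\Lambda+\Gamma+\gamma\operatorname{poly}(s))\|e\|_1$, so (18) holds. Otherwise, apply the settling argument to the largest $j$ for which register $j$ is not settled.

*Case IV. Register $\nu$ is empty, and all registers are settled.* By (14), all signals in (3) have modulus at least $H_{-1}$. The sign of $\beta_k$ encodes $c_k$, and $\xi^k=z^k$ for each full register. The operation (4) computes NAND on signs, and $|v|\ge\gamma\min\{|v'|,|v''|\}$. So the output signals have the correct signs and modulus at least $\gamma^sH_{-1}>2/\gamma$.

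If $c>0$, the full register with the least index $k$ holds a record of level $\ell_k=c$. It follows, also for $c=0$, that

$$
\sigma=2w'\quad\text{for a record } w' \text{ of level } c+1.
$$

Let $j\le\nu$ be the least index of an empty register. Then $c_0=\dots=c_{j-1}=1$, and therefore $\ell_j=c+1$. Lemma 2(1) gives $W_j(\sigma)=d>0$.

If $W_j(z^j)>0$, then (16) gives a descent step, because an empty register is not full. If $W_j(z^j)<0$, then $z^j\ne\sigma$, and (15) gives a descent step. All steps found so far are independent of the selection.

Finally, let $W_j(z^j)=0$, so that again $z^j\ne\sigma$. For assertion (1), use (15) if $\theta=0$ and (16) if $\theta=1$. For assertion (2), uniqueness gives $\operatorname{sign}z^j=w'$. Then (17) yields $g^{\mathrm T}e\le-\|e\|_1$ for $e=\sigma-z^j$ and every selection. □

The next lemma turns multipliers of (1) into a selection.

**Lemma 4** *Let $(x,y)$ be $\varepsilon$-C-stationary for the data (12), with multipliers $(\lambda,\omega,\mu)$. Then there is a selection $\Theta$ at $H_\nu x$ such that*

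$$
\|G_\Theta+\lambda/\alpha\|<\tfrac14.\tag{21}
$$

*If the multipliers satisfy the M-stationarity condition, the entries of $\Theta$ on the channel gates belong to $\{0,1\}$.*

*Proof* Split $\omega$ and $\mu$ in the same way as $y$, and multiply each block by $D/\alpha$. Denote the results by $\omega^1,\omega^2,\mu^1,\mu^2$. This preserves signs and zeros. In the variables $(x,u,\bar u)$, relations (2) and (13) give

$$
\begin{aligned}
h_0+\lambda/\alpha+A^{\mathrm T}(\omega^1-\omega^2)-A^{\mathrm T}K^{\mathrm T}\omega^1&=r_0,\\
h-\omega^1-\mu^1+L^{\mathrm T}(\omega^1-\omega^2)+(I-L)^{\mathrm T}K^{\mathrm T}\omega^1&=r_1,\\
-K^{\mathrm T}\omega^1-\omega^2-\mu^2&=r_2,
\end{aligned}\tag{22}
$$

where each residual has norm at most $\varepsilon/\alpha=\eta$.

Put $p=\omega^1+\mu^1$. Since $\omega^1_i\mu^1_i\ge0$, we can write $\omega^1=\Theta p$ with $\theta_i\in[0,1]$. If $a_i>0$, then $y^1_i>0$ and $\mu_i^1=0$. If $a_i<0$, then $F_i^1>0$ and $\omega_i^1=0$. So $\Theta$ can be taken to be a selection.

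Let $\kappa=3\eta P$, which bounds both $\|K\|$ and $\eta$. The third equation of (22) gives

$$
\|\omega^2\|\le\|\omega^2+\mu^2\|\le\kappa(1+\|p\|).
$$

The second equation then takes the form

$$
(I-L^{\mathrm T}\Theta)p=h+r,\qquad \|r\|\le3P\kappa(1+\|p\|).\tag{23}
$$

Hence $\|p\|\le P^2+3P^2\kappa(1+\|p\|)$. Since $3P^2\kappa\le\frac12$, we obtain $1+\|p\|\le3P^2$ and $\|r\|\le9P^3\kappa<1$. Comparing the first equation of (22) with (10), we find

$$
\|G_\Theta+\lambda/\alpha\|\le9P^5\kappa+6P^3\kappa+\kappa\le11P^5\kappa=\tfrac{33}{200}.
$$

A channel gate $i$ feeds no other gate, and $h_i\le-2$. By (23), $p_i=h_i+r_i<0$. Under the M-stationarity condition, one of $\omega_i^1,\mu_i^1$ must then vanish. Thus $\theta_i\in\{0,1\}$. □

We can now describe all approximate stationary points.

**Theorem 1** *From an instance of layered search, one can compute in polynomial time a problem (1) satisfying Assumption 1 and a tolerance $\varepsilon>0$, with $1/\varepsilon$ polynomially bounded in the size of the instance, such that the following hold.*

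(1) *The $\varepsilon$-M-stationary points are exactly the points $(x,y(x))$ with $x=(1,\dots,1,w)$, where $w$ is a record of level $T$. Each satisfies LLSC with margin $\varepsilon$.*

(2) *If the instance is unique, there is one such point $(x^*,y^*)$. It is the only $\varepsilon$-C-stationary point, $x^*$ is the only $\varepsilon$-Clarke stationary point, and*

$$
\hat f(x)\ge\hat f(x^*)+\varepsilon\|x-x^*\|_1\qquad\text{for all }x\in B.\tag{24}
$$

*Proof* Take the data (11) and (12).

A. Consider a terminal point. By (20) and direct evaluation of the top gates, every gate has $|a_i|\ge\frac12$. By (13), each complementarity pair has sum at least $\eta^7/2>\varepsilon$. The function $\Phi$ is affine near the point, with gradient

$$
G_\Theta=(-1,\dots,-1,-\Lambda^2w).\tag{25}
$$

So the point is a local minimizer. Near it, (1) is a linear program without biactive pairs. Hence it is stationary, with zero residual, in all three senses of Definition 2.

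B. Let $(x,y)$ be $\varepsilon$-M-stationary, or let it be $\varepsilon$-C-stationary and the instance unique. Take $\Theta$ from Lemma 4. If the point is not terminal, Lemma 3 gives a descent step $e$. Since $\lambda^{\mathrm T}e\le0$, we have

$$
(G_\Theta+\lambda/\alpha)^{\mathrm T}e\le-\tfrac14\|e\|_1\le-\tfrac14\|e\|.
$$

This contradicts (21).

C. Let the instance be unique and $x\ne x^*$. For each diagonal 0–1 matrix $\Theta$, the points at which $\Theta$ is a selection form a closed polyhedron. On it, $\hat f$ agrees with an affine function whose gradient is $\alpha G_\Theta$. These finitely many polyhedra cover $\mathbb R^n$. Therefore $\partial\hat f(x)$ lies in the convex hull of the vectors $\alpha G_\Theta$ for selections at $H_\nu x$.

By Lemma 3(2), there is a feasible direction $e\ne0$ with $g^{\mathrm T}e\le-\frac\alpha4\|e\|_1$ for all $g\in\partial\hat f(x)$. Since $\varepsilon<\alpha/4$, the point $x$ is not $\varepsilon$-Clarke stationary.

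The same bound holds for the directional derivative along $e$. Hence, for any $\bar x\in B$, the function $\hat f+\varepsilon\|\cdot-\bar x\|_1$ can attain its minimum over $B$ only at $x^*$. Comparing its values at $x^*$ and $\bar x$ proves (24). □

The next result shows that the conclusions on M- and C-stationarity do not depend on a failure of MPCC-LICQ.

**Proposition 3** *In Theorem 1, one can replace $q$ in polynomial time by a vector $q'$ so that Assumption 1 still holds and MPCC-LICQ holds at every feasible point. The new problem has an $\varepsilon$-M-stationary point. Each such point has a terminal $x$-part and satisfies LLSC with margin $\varepsilon$. For a unique instance, this also holds for $\varepsilon$-C-stationary points.*

*Proof* Put $q'=q+(\tau,\tau^2,\dots,\tau^m)$, where $\tau=2^{-R}$ and $R$ is a sufficiently large polynomial in the encoding length of the data. We use the standard polynomial bounds on the size of linear dependencies and Farkas certificates [25].

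Suppose that the active gradients at a feasible point of the new problem are dependent. Choose a dependency of polynomial size. It involves some $F_i$, because the other active gradients are signed unit vectors in distinct coordinates. The same combination of the active constraints is constant and equal to zero. Thus $\tau$ is a root of a nonzero polynomial whose coefficients have polynomial size. This is impossible for large $R$, so MPCC-LICQ holds. In particular, a global minimizer is strongly stationary [2], and hence $0$-M-stationary.

Let $(x',y')$ be an $\varepsilon$-stationary point of the stated kind, with multipliers $(\lambda,\omega,\mu)$. Consider the linear system $x\in B$, $y\ge0$, $F\ge0$, with equality in the constraints that are active at $(x',y')$. This system is also feasible for $q$. Otherwise it would have a Farkas certificate of polynomial size, which would remain valid for $q'$.

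At a solution $(x,y)$ of the system for $q$, the same multipliers satisfy (2). So $x$ is terminal by Theorem 1. By (21) and (25), each $\lambda_i$ is nonzero and has the sign of $x_i$. Since $\lambda\in\mathcal N_B(x')$, it follows that $x'=x$. Finally, replacing $q$ by $q'$ changes $y(x)$ and $F(x,y(x))$ by $O(\tau)$, so the margin $\eta^7/2$ remains larger than $\varepsilon$. □

## 5 Complexity consequences

We say that an algorithm *approaches* a class of $\varepsilon$-stationary points if it receives a problem (1) satisfying Assumption 1 and a rational $\varepsilon>0$, runs in time polynomial in the input size and $1/\varepsilon$, and returns $\tilde x$ with $\|\tilde x-x\|_\infty<1$ for the $x$-part of some point of the class.

**Theorem 2**

(1) *If an algorithm approaches $\varepsilon$-M-stationary points, then every problem in PLS is solvable in polynomial time. This holds even if the algorithm is required to work only when MPCC-LICQ holds everywhere and all such points satisfy LLSC with margin $\varepsilon$.*

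(2) *If an algorithm approaches $\varepsilon$-C-stationary points, then SVL is solvable in polynomial time. This holds even if it is required to work only when MPCC-LICQ holds everywhere and there is exactly one such point, which satisfies LLSC with margin $\varepsilon$.*

(3) *If an algorithm approaches $\varepsilon$-Clarke stationary points, then SVL is solvable in polynomial time. This holds even if it is required to work only when there is exactly one such point, which satisfies (24) and LLSC with margin $\varepsilon$.*

*Proof* Apply Proposition 1 and Theorem 1, followed by Proposition 3 for (1) and (2). The $x$-part of every point in the relevant class is $(1,\dots,1,w)$, where $w$ is a record of level $T$. If $\|\tilde x-x\|_\infty<1$, the signs of the last $d$ coordinates of $\tilde x$ give $w$, and hence a solution of the search problem. Since $1/\varepsilon$ is polynomially bounded, the total running time is polynomial. □

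*Remark 2* Bitansky, Paneth and Rosen [22] proved that SVL has no polynomial-time algorithm if subexponentially secure indistinguishability obfuscation and injective one-way functions exist. Under these assumptions, the algorithms in Theorem 2(2) and (3) do not exist.

*Remark 3* Theorem 2 is consistent with bounds such as those in [8, 9], because Definition 2 requires exact feasibility and exact active sets at the *target* point. If a tolerance is allowed in the active sets, our instances accept the center of the box.

Indeed, take $x=0$ and $\lambda=0$, $\omega^2=\mu^2=0$. Let $\omega^1_i=h_i/2$ on the gates of grade 7 and $\omega_i^1=0$ elsewhere, and put $\mu^1=h-\omega^1+L^{\mathrm T}\omega^1$. Gates of grade 7 feed no other gate, so (22) holds with zero residual and the sign conditions of M-stationarity hold. By Lemma 1, every constraint with a nonzero multiplier has value at most $\gamma\operatorname{poly}(s)$. Yet every coordinate of $x=0$ is at distance 1 from the corresponding coordinate of every $\varepsilon$-M-stationary point.

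## 6 Conclusions

We have shown that, for an inverse polynomial $\varepsilon$, it is hard to come closer to an $\varepsilon$-stationary point of (1) than the center of the box. The task is PLS-hard for M-stationarity, and at least as hard as SVL for C-stationarity and Clarke stationarity. Unless these problems are tractable, a well-conditioned lower level and strict complementarity at the solution cannot turn global convergence into a polynomial bound on the work needed to approach the limit.

The instances contain exponentially small numbers, and Proposition 3 gives no uniform modulus for MPCC-LICQ. We have not shown hardness for a constant $\varepsilon$ under Assumption 1. It also remains open whether SVL can be replaced in Theorem 2(2) by the class CLS studied in [18].

## References

1. Luo, Z.Q., Pang, J.S., Ralph, D.: Mathematical Programs with Equilibrium Constraints. Cambridge University Press, Cambridge (1996)
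2. Scheel, H., Scholtes, S.: Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity. Math. Oper. Res. **25**, 1–22 (2000)
3. Li, J.L., Zhang, Q.: A global QP-free algorithm for mathematical programs with complementarity constraints. J. Inequal. Appl. **2020** (2020)
4. Fukushima, M., Luo, Z.Q., Pang, J.S.: A globally convergent sequential quadratic programming algorithm for mathematical programs with linear complementarity constraints. Comput. Optim. Appl. **10**, 5–34 (1998)
5. Jiang, H.Y., Ralph, D.: Smooth SQP methods for mathematical programs with nonlinear complementarity constraints. SIAM J. Optim. **10**, 779–808 (2000)
6. Nurkanović, A., Leyffer, S.: A globally convergent method for computing B-stationary points of mathematical programs with equilibrium constraints. arXiv:2501.13835
7. Davis, D., Drusvyatskiy, D.: Stochastic model-based minimization of weakly convex functions. SIAM J. Optim. **29**, 207–239 (2019)
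8. Wang, J., Themelis, A., Markovsky, I., Patrinos, P.: A Lasry–Lions envelope approach for mathematical programs with complementarity constraints. arXiv:2507.04694
9. Wang, J., Themelis, A., Patrinos, P.: A smoothed augmented Lagrangian method for mathematical programs with vertical complementarity constraints. arXiv:2610.18048
10. Zhang, J., Lin, H., Jegelka, S., Sra, S., Jadbabaie, A.: Complexity of finding stationary points of nonconvex nonsmooth functions. In: Proc. ICML, pp. 11173–11182 (2020)
11. Kornowski, G., Padmanabhan, S., Wang, K., Zhang, Z., Sra, S.: First-order methods for linearly constrained bilevel optimization. In: Proc. NeurIPS (2024)
12. Kanzow, C., Schwartz, A.: The price of inexactness: convergence properties of relaxation methods for mathematical programs with complementarity constraints revisited. Math. Oper. Res. **40**, 253–275 (2015)
13. Kornowski, G., Shamir, O.: Oracle complexity in nonsmooth nonconvex optimization. J. Mach. Learn. Res. **23**(314) (2022)
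14. Tian, L., So, A.M.C.: Testing approximate stationarity concepts for piecewise affine functions. arXiv:2501.03224
15. Ahmadi, A.A., Zhang, J.: On the complexity of finding a local minimizer of a quadratic function over a polytope. Math. Program. **195**, 783–792 (2022)
16. Ahmadi, A.A., Hall, G.: On approximate computation of critical points. arXiv:2601.21917
17. Hubáček, P., Yogev, E.: Hardness of continuous local search: query complexity and cryptographic lower bounds. SIAM J. Comput. **49**, 1128–1172 (2020)
18. Fearnley, J., Goldberg, P.W., Hollender, A., Savani, R.: The complexity of gradient descent: CLS = PPAD ∩ PLS. J. ACM **70**(1), Article 7 (2022)
19. Hollender, A., Zampetakis, M.: The computational complexity of finding stationary points in non-convex optimization. In: Proc. COLT (2023)
20. Bennett, C.H.: Time/space trade-offs for reversible computation. SIAM J. Comput. **18**, 766–776 (1989)
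21. Abbot, T., Kane, D., Valiant, P.: On algorithms for Nash equilibria. Manuscript (2004)
22. Bitansky, N., Paneth, O., Rosen, A.: On the cryptographic hardness of finding a Nash equilibrium. In: Proc. FOCS, pp. 1480–1498 (2015)
23. Johnson, D.S., Papadimitriou, C.H., Yannakakis, M.: How easy is local search? J. Comput. Syst. Sci. **37**, 79–100 (1988)
24. Hempel, A.B., Goulart, P.J., Lygeros, J.: Inverse parametric optimization with an application to hybrid system control. IEEE Trans. Autom. Control **60**, 1064–1069 (2015)
25. Schrijver, A.: Theory of Linear and Integer Programming. Wiley, Chichester (1986)
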